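# Dirichlet Priors and the Identified Part of a Model for Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary**

A randomized trial with non-compliance may be analyzed by placing a Dirichlet prior on the joint distribution of the potential outcomes. Such a prior is known to influence partially identified quantities. We ask what it does to *identified* quantities when the response is not dichotomized before the analysis. For a continuous response we find the limit of the posterior. It is a point mass determined by an entropic matching of the two arms. It can report a large intent-to-treat effect under the sharp null, and it can reduce the instrumental variable analysis to the as-treated comparison. For a response with $k$ levels, $n$ subjects per arm and a symmetric prior of total mass $M\ge1$, the worst-case error for the dichotomized $2\times2\times2$ table is $\sqrt{(k+M)/n}$, up to logarithmic factors. For the unit information prior we obtain the exact order, and show that uniform consistency is lost at $k\asymp n/\log n$, even when every subject complies.

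*Keywords and Phrases:* Dirichlet Process; Instrumental Variable; Non-Compliance; Posterior Consistency; Schrödinger Bridge; Transparent Parametrization; Unit Information Prior.

## 1. INTRODUCTION

In a potential outcomes model each subject has a *type*, which records the exposure and response that would follow each intervention. A convenient Bayesian analysis gives the distribution of types a Dirichlet prior; see Chickering and Pearl (1996) and, for general discrete causal graphs, Zhang *et al.* (2022). Richardson, Evans and Robins (2011), henceforth RER, examined this analysis for a trial of cholestyramine. They found the posterior for the average causal effect to be very sensitive to the prior, and more so under a diffuse "unit information" prior. They recommended *transparent* parametrizations, in which identified and non-identified parameters are kept apart.

Behind this discussion lies the principle that the data settle the identified parameters and the prior settles the rest; see Poirier (1998), Gustafson (2005) and Moon and Schorfheide (2012). The principle is correct for a fixed finite set of types. But the response in the cholestyramine trial was binary only because a measurement had been dichotomized, and Mealli and Li raise the case of a continuous response in their discussion of RER. Suppose that we keep the same binary estimands and the same prior for them, but let the analysis see the response in more detail. Is the identified part of the model still learned correctly?

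We show that it is not. For a continuous response we determine the limit of the posterior, for every total mass and every positive continuous base density. Under the uniform base measure, with equal arms and no Defiers, the limit is wrong whenever there is any non-compliance. For a response with $k$ levels we determine the worst-case error up to logarithmic factors, and up to constants for the unit information prior. Diffuse and concentrated priors fail for different reasons, and no intermediate choice recovers the rate $n^{-1/2}$.

Nonparametric posteriors have long been known to be capable of inconsistency; see Diaconis and Freedman (1986), Robins and Ritov (1997) and, for a recent example driven by a hyperprior on the total mass, Linero (2026). The closest precedent is Pruitt's example of an inconsistent Dirichlet process estimator for censored bivariate survival times; see Ghosh *et al.* (2006). Castillo and Rousseau (2015) study posterior bias for smooth functionals, including under histogram priors for directly observed data. We know of no earlier limit or rate for a Dirichlet prior on types with a continuous or many-valued response.

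Two of our ingredients come from elsewhere. The convergence of weighted random permutations to an entropic coupling appears in Trashorras (2008), Mukherjee (2016) and Harchaoui *et al.* (2020); here such a permutation turns out to be the posterior. The near sparsity of Dirichlet priors with small parameters is used to advantage by Rousseau and Mengersen (2011) and Yang and Dunson (2014); here it is a source of bias.

Section 2 defines the models and priors, and Section 3 gives an example. Section 4 treats continuous responses and Section 5 treats responses with many levels. Section 6 returns to transparent parametrizations. The theorems are proved in the appendix.

## 2. BASIC CONCEPTS

The assignment $Z$ and the exposure $X$ are binary. The response $Y$ takes values in $[0,1]$, or in $\{1,\dots,k\}$ with $k$ even. A value is *high* if it lies in the upper half of this range, and *low* otherwise. We write $\bar Y$ for the indicator that $Y$ is high.

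### 2.1. Notation

A compliance type is a map $\mathsf t$ from assignments to exposures. The four maps are Never Taker (NT), Complier (CO), Defier (DE) and Always Taker (AT). Let $\mathbb D_X$ be the set of compliance types that the model allows; it always contains CO. In the cholestyramine trial $\mathbb D_X=\{\mathrm{NT},\mathrm{CO}\}$.

We impose the exclusion restriction, so a type is a triple $\omega=(\mathsf t,y_0,y_1)$, where $y_x$ is the response under exposure $x$. A subject of type $\omega$ in arm $z$ yields the observation
$$(X,Y)=o_z(\omega)\equiv\big(\mathsf t(z),\,y_{\mathsf t(z)}\big).$$
Arm $z$ contains $n_z$ subjects. Their types are independent and, by randomization, have the same distribution in both arms.

For a distribution $\pi$ on types, $p_z$ denotes the distribution of $o_z(\omega)$. The true distribution $\pi^*$ belongs to the model and gives $q_z$ in place of $p_z$. We write $O$ for the data, $\hat q_z$ for the empirical distributions, and $\|\cdot\|$ for the $\ell_1$ norm.

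Our estimands concern only the dichotomized response. Let $\bar p_z$ and $\bar q_z$ be the induced distributions of $(X,\bar Y)$, and put
$$\mathrm{ITT}(\pi)=p_1(\bar Y=1)-p_0(\bar Y=1),\qquad \mathrm{ACE}(\pi)=\pi(y_1\text{ high})-\pi(y_0\text{ high}).$$
The table $(\bar p_0,\bar p_1)$ is identified, and hence so is the intent-to-treat (ITT) effect.

### 2.2. Priors

With $k$ levels, the prior $\Pi$ is the symmetric Dirichlet distribution of total mass $M$. Each type has parameter $\alpha=M/(|\mathbb D_X|k^2)$. The *unit information prior* has $M=1$.

With a continuous response, $\Pi$ is the Dirichlet process $\mathrm{DP}(MH)$ with base probability measure $H$ (Ferguson, 1973). If $H$ is uniform, grouping the response into $k$ equal bins gives the preceding prior.

For a given $M$, all these symmetric priors induce the same prior on the dichotomized types. When $\mathbb D_X=\{\mathrm{NT},\mathrm{CO}\}$, the values $M=8$ and $M=1$ give the two symmetric priors in Figure 3 of RER.

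## 3. AN EXAMPLE UNDER THE SHARP NULL

Take $\mathbb D_X=\{\mathrm{NT},\mathrm{CO}\}$, equal arms, a continuously distributed response and uniform $H$. Suppose that the drug does nothing, so $y_0=y_1$ for everyone. Half of the population are Compliers, of whom 90% have a high response. Among the Never Takers 10% have a high response. Table 1 shows where the posterior concentrates in large samples, whatever the value of $M$.

**Table 1:** *True values and posterior limits. The first three quantities are identified.*

| Quantity | True value | Posterior limit |
|---|---|---|
| Proportion of Compliers | 0.5 | 0.625 |
| ITT effect | 0 | 0.2 |
| Lower bound on the ACE, $\mathrm{ITT}-p_1(X=0,\bar Y=1)$ | −0.05 | 0.1125 |
| ACE | 0 | 0.3 |

The entries follow from Theorem 1 below, and the mechanism is as follows. A Dirichlet process strongly favors samples in which types are repeated. When all responses are distinct, two subjects can share a type only if one reveals $y_0$ and the other reveals $y_1$. The posterior therefore pairs almost every treated subject with a control, and regards the two as copies of a single Complier.

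The paired subjects make up half of the sample, and their apparent effect is $0.9-0.5$. This is the confounded per-protocol contrast. The third row shows that reporting bounds in place of the ACE gives no protection.

## 4. CONTINUOUS RESPONSES

Let $N=n_0+n_1$ and suppose $n_z/N\to c_z\in(0,1)$. We assume that $Y$ has a density under each $q_z$, and that $H$ has a positive continuous density $h$ on $\mathbb D_X\times[0,1]^2$. Put
$$\mu_{zx}(dy)=c_z\,q_z(X=x,\,Y\in dy),$$
and let $m_{zx}$ be the mass of $\mu_{zx}$. Under $H$, let $h_{zx}(y)$ be the density of $o_z(\omega)$ at $(x,y)$, and let $H_{zx}(\cdot\mid y)$ be the distribution of $\omega$ given $o_z(\omega)=(x,y)$. Cells $(z,x)$ that the model rules out are ignored.

### 4.1. Partial Couplings

Let $\mu,\nu$ be finite measures of equal mass on a compact metric space, and let $w$ be a positive continuous function of two arguments. There is a unique measure with margins $\mu,\nu$ of the form
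$$a(u)\,w(u,v)\,b(v)\,\mu(du)\,\nu(dv),\tag{1}$$
with $a$ and $b$ positive and continuous (Beurling, 1960; Jamison, 1974). It is called the *Schrödinger coupling*.

We need a version for measures on $[0,1]$ whose masses may differ. Adjoin a point $*$, and set $w=1$ when either argument is $*$. Give the lighter measure an atom at $*$ that makes the masses equal. Let $\Gamma(\mu,\nu;w)$ be the restriction of (1) to $[0,1]^2$. Its mass is the smaller of the two original masses. If $w$ is constant on $[0,1]^2$, it is $\mu\otimes\nu$ divided by the larger mass.

Define
$$\Gamma_{\rm CO}=\Gamma\Big(\mu_{00},\mu_{11};\frac{h(\mathrm{CO},y_0,y_1)}{h_{00}(y_0)h_{11}(y_1)}\Big),\qquad 
\Gamma_{\rm DE}=\Gamma\Big(\mu_{10},\mu_{01};\frac{h(\mathrm{DE},y_0,y_1)}{h_{10}(y_0)h_{01}(y_1)}\Big),\tag{2}$$
with $\Gamma_{\rm DE}=0$ if Defiers are excluded. We regard these as measures on the Complier and Defier types. Let $\rho_{zx}$ be what remains of $\mu_{zx}$ after subtracting the corresponding margin of $\Gamma_{\rm CO}$ or $\Gamma_{\rm DE}$.

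### 4.2. The Limit of the Posterior

**Theorem 1** *For every $M>0$, almost surely, the posterior probability of each weak neighborhood of*
$$\pi_\infty=2\Gamma_{\rm CO}+2\Gamma_{\rm DE}+\sum_{z,x}\int H_{zx}(\cdot\mid y)\,\rho_{zx}(dy)\tag{3}$$
*tends to one.*

Since $\pi_\infty$ has a density, the posteriors for the table, the ITT effect and the ACE concentrate at their values under $\pi_\infty$. No uncertainty remains even about parameters that are entirely non-identified.

**Corollary 1.1** *Suppose $c_0=c_1=1/2$.*

(i) *If all four compliance types are allowed and $m_{01}+m_{11}=1/2$, so that half of the subjects are exposed, then for every $H$,*
$$\mathrm{ACE}(\pi_\infty)=\Pr(\bar Y=1\mid X=1)-\Pr(\bar Y=1\mid X=0).$$

(ii) *If all four compliance types are allowed and $H$ is uniform, then the identified contrast $\pi(\mathrm{NT})-\pi(\mathrm{AT})$ converges to half of its true value.*

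(iii) *If $\mathbb D_X$ is $\{\mathrm{NT},\mathrm{CO}\}$ or $\{\mathrm{NT},\mathrm{CO},\mathrm{AT}\}$ and $H$ is uniform, then*
$$\pi_\infty(\mathrm{CO})=\pi^*(\mathrm{CO})+\min\{\pi^*(\mathrm{NT}),\pi^*(\mathrm{AT})\}+\tfrac14\,|\pi^*(\mathrm{NT})-\pi^*(\mathrm{AT})|.$$

*Proof:* (i) Here $m_{00}=m_{11}$ and $m_{10}=m_{01}$, so every $\rho_{zx}$ vanishes. Under $\pi_\infty$ the distribution of $y_x$ is $2(\mu_{0x}+\mu_{1x})$, which is that of $Y$ given $X=x$.

(ii) Each $\rho_{zx}$ is shared equally between the two compliance types compatible with its cell. The limit is therefore $\{(m_{00}-m_{11})+(m_{10}-m_{01})\}/2$. Each of the two differences equals $\{\pi^*(\mathrm{NT})-\pi^*(\mathrm{AT})\}/2$.

(iii) Similarly $\pi_\infty(\mathrm{CO})=2\min(m_{00},m_{11})+|m_{00}-m_{11}|/2$. Now substitute $2m_{00}=\pi^*(\mathrm{CO})+\pi^*(\mathrm{NT})$ and $2m_{11}=\pi^*(\mathrm{CO})+\pi^*(\mathrm{AT})$. □

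In (i), a prior that allows arbitrary confounding leads to certainty that the as-treated contrast is causal. In (iii), the proportion of Compliers is identified, yet it is overstated unless everyone complies.

*Remark:* These conclusions do not depend on conditioning on an event of probability zero. Suppose that $H$ is uniform and that no two responses fall in the same one of $k$ equal bins. The binned data then give the same matching weights (5) below, and hence the same posterior for the dichotomized types, as the exact data. For bounded densities this happens with probability tending to one when $k/N^2\to\infty$.

## 5. RESPONSES WITH MANY LEVELS

We now ask how finely the response may be recorded before the prior interferes. In this section $n_0=n_1=n$. Define the worst-case posterior error for the dichotomized table by
$$R_n(k,M)=\sup_{\pi^*}\;E_{\pi^*}\int\sum_{z}\|\bar p_z-\bar q_z\|\;\Pi(d\pi\mid O).$$
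The sample proportions estimate this table with error $O(n^{-1/2})$, whatever the value of $k$.

**Theorem 2** (i) *Suppose $\mathrm{NT}\in\mathbb D_X$. There are constants $c,C>0$ such that, for all large $n$, all $M\ge1$ and all even $k$ with $20k\log k\le n$,*
$$\frac{c}{(\log n)^2}\;\le\;\frac{R_n(k,M)}{\min\{1,\sqrt{(k+M)/n}\}}\;\le\;C\sqrt{\log n}.$$

(ii) *For any $\mathbb D_X$ and any $a>0$, uniformly over even $k$ with $n^a\le k\le n$,*
$$R_n(k,1)\asymp\min\Big\{1,\sqrt{k\log n/n}\Big\}.$$
*Along any sequence with $k\le n$, we have $R_n(k,1)\to0$ if and only if $k=o(n/\log n)$.*

The lower bounds have two separate sources.

### 5.1. Diffuse Priors

A prior of small total mass prefers distributions supported on few types. If the cell probabilities in one arm are close to a rearrangement of those in the other, it saves many types by making them equal. This can erase a real effect.

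In the next result $s$ is the number of levels that occur in the population. The main case is $s=k$.

**Theorem 3** *Let $M>0$ and even integers $s\le k$ vary with $n$ in such a way that*
$$20s\log s\le n,\qquad \frac{\Lambda}{\log(ek/s)}\to\infty,\qquad\text{where }\Lambda=\log\frac{s}{(1+M)\log n}.\tag{4}$$
*For each $\kappa>0$ there is $\eta>0$, depending only on $\kappa$, with the following property. Put $\varepsilon=\eta\sqrt{s\Lambda/n}$. There are populations consisting entirely of Compliers, with $\mathrm{ITT}(\pi^*)=\varepsilon$, for which*
$$\Pi\big(|\mathrm{ITT}(\pi)|\le\kappa\varepsilon\;\big|\;O\big)\to1\quad\text{in probability.}$$

For $M=1$ and $k=s\asymp n^a$ with $0<a<1$, the erased effect is of order $\sqrt{k\log k}$ standard errors. The theorem covers $\mathbb D_X=\{\mathrm{CO}\}$, where the model is simply two unrestricted multinomial distributions.

It also covers $M<1$. Thus, in the range of Theorem 2(i), *no* symmetric Dirichlet prior attains the rate $n^{-1/2}$ once $k/(\log n)^4\to\infty$.

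### 5.2. Concentrated Priors

A prior of large total mass pushes the posterior away from the boundary of the model. Let
$$\Delta(\pi)=1-p_0(X=0,\bar Y=0)-p_1(X=0,\bar Y=1)$$
be the slack in the first of the instrumental inequalities labelled (4) in RER. In the cholestyramine data the empirical slack is below $0.01$.

**Theorem 4** *Suppose $\mathrm{NT}\in\mathbb D_X$. There is $c>0$ such that, for all large $n$, all even $k\le n$ and all $M\ge1$, some population with $\Delta(\pi^*)=0$ satisfies*
$$E_{\pi^*}\int\Delta(\pi)\,\Pi(d\pi\mid O)\;\ge\;c\,\min\Big\{1,\frac{M}{\sqrt{n(k+M)\log n}}\Big\}.$$

## 6. CONSEQUENCES FOR TRANSPARENT PARAMETRIZATIONS

RER recommend separating the identified parameters so that a reader can see what the data have contributed. Our results give a further reason: the prior that a Dirichlet distribution on types *induces* on those parameters need not be harmless.

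The contrast is plainest when $\mathbb D_X=\{\mathrm{CO}\}$. Give the two response distributions independent unit information priors, and give their coupling any conditional prior. By conjugacy, the posterior for $p_z(\bar Y=1)$ is then a Beta distribution that does not depend on $k$. Its error is $O(n^{-1/2})$ for every $k$, and also for a continuous response. The unit information prior on types uses the same likelihood, yet it has the error given in Theorem 2(ii).

Our results have three limits of scope. There is a logarithmic gap in Theorem 2(i). We have not treated Dirichlet process mixtures of smooth kernels. Finally, we do not claim that truncating a prior for $(p_0,p_1)$ to the instrumental inequalities attains the rate $n^{-1/2}$ when $k$ grows.

## APPENDIX

We use three standard facts about $\pi\sim\mathrm{DP}(MH)$. They include finite Dirichlet distributions as a special case.

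(D1) For bounded $f$, the integral $\int f\,d\pi$ has mean $\int f\,dH$ and variance $\mathrm{var}_H(f)/(M+1)$. Given a sample $\omega_1,\dots,\omega_N$ from $\pi$, the distribution of $\pi$ is $\mathrm{DP}(MH+\sum_i\delta_{\omega_i})$ (Ferguson, 1973).

(D2) Such a sample may be generated by drawing a partition of $\{1,\dots,N\}$ with probability proportional to $\prod_{\text{blocks }b}M(|b|-1)!$, and giving each block an independent draw from $H$ (Antoniak, 1974).

(D3) We may write $\pi=\sum_jV_j\prod_{l<j}(1-V_l)\,\delta_{\xi_j}$, where the $V_j\sim\mathrm{Beta}(1,M)$ and the atoms $\xi_j\sim H$ are all independent (Sethuraman, 1994).

### A.1. Proving Theorem 1

The following lemma is a form of the results on permutations cited in Section 1. We prove the version we need.

**Lemma 1** *Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be arrays in a compact metric space whose empirical distributions converge weakly to $\mu$ and $\nu$. Let $w$ be positive and continuous, and draw a permutation $\sigma$ with probability proportional to $\prod_iw(u_i,v_{\sigma(i)})$. Then the empirical distribution of the pairs $(u_i,v_{\sigma(i)})$ converges weakly, in probability, to the coupling $\Gamma$ in* (1).

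*Proof:* Replacing $w(u,v)$ by $g(u,v)=a(u)w(u,v)b(v)$ does not change the distribution of $\sigma$. Fix a continuous $f$ and $\xi>0$. Choose a finite partition $\{K_i\}$ with $(\mu+\nu)$-null boundaries such that $f$ and $\log g$ oscillate by at most $\xi$ on each $K_i\times K_j$. Write
$$G_{ij}=\Gamma(K_i\times K_j)=g_{ij}\,\mu(K_i)\nu(K_j),$$
with $g_{ij}$ between the infimum and supremum of $g$ on that cell.

Let $T_{ij}$ be the proportion of pairs in $K_i\times K_j$. The margins of $T$ do not depend on $\sigma$, and converge to those of $G$. The number of permutations with table $T$ is
$$\prod_i(NT_{i+})!\,\prod_j(NT_{+j})!\Big/\prod_{i,j}(NT_{ij})!.$$
By Stirling's formula their total weight is $N!\exp\{-NI(T)\}$, up to a factor $\exp\{\pm N\xi+O(\log N)\}$, where
$$I(T)=\sum_{i,j}T_{ij}\log\frac{T_{ij}}{g_{ij}T_{i+}T_{+j}}.$$

The function $I$ is continuous on the simplex, and $I(G)=0$. Some attainable tables converge to $G$: round $(1-o(1))NG$ down and fill in the margins.

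On tables with the margins of $G$, Pinsker's inequality gives $I(T)\ge\|T-G\|^2/2$. By compactness this holds up to $o(1)$, uniformly, on attainable tables. There are only polynomially many of these, so $\Pr(\|T-G\|^2>5\xi)\to0$. Outside that event the empirical mean of $f$ is within $2\xi+\sqrt{5\xi}\sup|f|$ of $\int f\,d\Gamma$. □

*Proof of Theorem 1:* Generate the types of the subjects by (D2). Two subjects in one block who have the same exposure also have the same response. Two subjects in one block and one arm have the same exposure. Hence, up to a null set, the responses are distinct exactly when every block is a singleton or a pair that differs in both $Z$ and $X$.

Such a pair either joins cells $(z,x)=(0,0)$ and $(1,1)$ and is a Complier, or joins cells $(1,0)$ and $(0,1)$ and is a Defier. In both cases the data determine its type.

On data without ties, the prior predictive distribution therefore has a positive Lebesgue density. A singleton contributes the factor $Mh_{zx}(y)$, and a pair contributes $Mh(\mathsf t,y_0,y_1)$. The posterior is thus defined almost everywhere, and so almost surely under $\pi^*$. Under it the Complier and Defier matchings are independent, and each has probability proportional to
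$$\prod_{\text{pairs}}w(y_0,y_1)/M,\tag{5}$$
where $w$ is the corresponding ratio in (2).

Fix a data sequence for which the empirical measures of the cells, normalized by $N$, converge weakly to the $\mu_{zx}$. Almost every sequence has this property. Consider one matching, between cells of sizes $n'\ge n''$. We may assume that $n'/N$ has a positive limit, since otherwise the matching is negligible.

Let $W_j$ be the total weight (5) of matchings with $j$ pairs. Counting the ways to add a pair gives
$$(j+1)W_{j+1}\ge W_j\,(n'-j)(n''-j)\,(\min w)/M.$$
So $W_{j+1}\ge2W_j$ whenever $n''-j\ge C\sqrt N$, for a suitable $C$. With posterior probability tending to one, at most $2C\sqrt N$ subjects in the smaller cell are unmatched.

Condition on the set of these subjects and delete them. Pad the smaller cell to size $n'$ with copies of $*$. Every remaining matching corresponds to the same number of permutations, so its conditional distribution is the one induced by Lemma 1. The lemma applies along every sequence of deletions of size $o(N)$, and hence uniformly over them. It follows that the empirical measures of the pairs, normalized by $N$, converge in probability to $\Gamma_{\rm CO}$ and $\Gamma_{\rm DE}$. By subtraction, those of the singletons converge to the $\rho_{zx}$.

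Given the matchings, the singletons have independent types with distributions $H_{zx}(\cdot\mid y)$, which are weakly continuous in $y$. Each pair contributes its type twice. Thus $N^{-1}\sum_i\delta_{\omega_i}\to\pi_\infty$ in posterior probability, and by (D1) the same holds for $\pi$. □

### A.2. An Upper Bound

From here on the response has $k$ levels and each arm has $n$ subjects. We first record a change of measure that is standard in the study of posterior contraction; see Ghosal *et al.* (2000).

Let $\Pi'$ be any prior, let $L_\pi$ be the likelihood of some data, and put $\mathrm{ev}=\int(L_\pi/L_{\pi^*})\,d\Pi'$. Let $P'$ be the joint distribution of the parameter, drawn from $\Pi'$, and of data drawn from $L_\pi$. For any event $\mathcal B$ concerning the parameter and the data, Bayes' formula and Fubini's theorem give
$$E_{\pi^*}\big[1\{\mathrm{ev}\ge e^{-t}\}\;\Pi'(\mathcal B\mid\text{data})\big]\le e^{t}P'(\mathcal B).\tag{6}$$

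**Lemma 2** *Let $k\le n$, $M\ge1$ and $\zeta=\sqrt{(k+M)\log n/n}$. Draw the data from $\pi^*$ and then $\pi$ from the posterior. There is an absolute constant $C_1$ such that, with probability at least $1-1/n$,*
$$\|p_z-q_z\|\le C_1\zeta\quad\text{and}\quad\|\hat q_z-q_z\|\le C_1\zeta,\qquad z=0,1.$$

*Proof:* Only $(q_0,q_1)$ matters, so by Carathéodory's theorem we may assume that $\pi^*$ has $r\le4k$ support points. Let $U$ be the set of distributions $(1-1/n)\pi^*+\xi/n$, where $\xi$ ranges over the simplex. On $U$,
$$L_\pi/L_{\pi^*}\ge(1-1/n)^{2n}\ge1/16.$$

To bound $\Pi(U)$, change variables to $\xi$. Off the support of $\pi^*$ we have $\pi(\omega)=\xi(\omega)/n$. On the support we use $\pi(\omega)^{\alpha-1}\ge\pi(\omega)^\alpha\ge\{\xi(\omega)/n\}^\alpha$. This gives
$$\Pi(U)\ge n^{-(M+r-1)}\,\frac{\alpha^r}{M(M+1)\cdots(M+r-1)}\ge n^{-(M+r)}(20k^3)^{-r}.$$
Hence $\mathrm{ev}\ge\exp(-C_0n\zeta^2)$ for an absolute constant $C_0$.

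For data drawn from any $\pi$, Hoeffding's inequality and a union bound over sets of cells give
$$\Pr\Big(\max_z\|\hat q_z-p_z\|>u\Big)\le2\cdot4^k\exp(-nu^2/2).$$
Take $u=C_1\zeta/2$ with $C_1$ large. Apply this bound once in (6) and once at $\pi^*$, and use the triangle inequality. □

### A.3. Proving Theorem 3

Take $\eta\le1/10$. Below, $C$ denotes absolute constants. By (4),
$$(1+M)\log n=o(s),\qquad s\log(ek/s)=o(n\varepsilon^2),\qquad\varepsilon\le\eta.\tag{7}$$

*The population.* Choose a set $S_+$ of $s/2$ high levels and a set $S_-$ of $s/2$ low levels, and let $S$ be their union. Everyone is a Complier. The distributions of $y_0$ and $y_1$ are supported on $S$ and uniform within each of $S_\pm$. They give $S_+$ probability $0.6$ and $0.6+\varepsilon$ respectively.

Call the values of $o_0$ *rows* and the values of $o_1$ *columns*. We identify $y\in S$ with the row $(0,y)$ and with the column $(1,y)$. Thus $q_0(y)$ equals $1.2/s$ on $S_+$ and $0.8/s$ on $S_-$.

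*The prior.* Let $\beta_v$ be the sum of the Dirichlet parameters in row $v$, so that $\sum_v\beta_v=M$. The vector $p_0$ and the conditional distributions of the type within each row are independent Dirichlet vectors. Let $\Pi'$ be the posterior given the control arm alone. It updates $p_0$ and leaves the rest unchanged.

Represent each conditional distribution by (D3), and include these variables in the parameter. Let $1+J_v$ be the number of atoms needed in row $v$ to leave a remainder below $1/n$. The variables $-\log(1-V_j)$ are exponential with rate $\beta_v$, so $J_v$ is Poisson with mean $\beta_v\log n$; compare Muliere and Tardella (1998). Therefore $J=\sum_vJ_v$ is Poisson with mean $M\log n$.

We apply (6) with prior $\Pi'$ and the data from arm 1.

*Step 1: with probability tending to one, $\mathrm{ev}\ge\exp(-5n\varepsilon^2)$.*

Let $U$ be the event that $J=0$ and that, for some permutation $\sigma$ of $S$ preserving $S_\pm$, the first atom of row $\sigma(y)$ is $(\mathrm{CO},\sigma(y),y)$ for every $y\in S$. A row contains at most $2k$ types, so by (7),
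$$\Pi'(U)\ge n^{-M}\{(s/2)!\}^2(2k)^{-s}\ge n^{-M}\{s/(4ek)\}^s=\exp\{-o(n\varepsilon^2)\}.$$
Given $U$, the permutation $\sigma$ is uniform and independent of $p_0$, and $p_1(y)\ge(1-1/n)p_0(\sigma(y))$. Jensen's inequality gives
$$\log\mathrm{ev}\ge\log\Pi'(U)-2+n\sum_\pm\hat q_1(S_\pm)\log\frac{q_0(S_\pm)}{q_1(S_\pm)}+n\sum_\pm\hat q_1(S_\pm)\,\ell_\pm,\tag{8}$$
where $\ell_\pm$ is the average over $y\in S_\pm$ of $E_{\Pi'}\log\{p_0(y)/q_0(y)\}$.

The third term of (8) has mean at least $-n\varepsilon^2/0.24$, since relative entropy is bounded by the $\chi^2$ divergence. Its variance is $O(n\varepsilon^2)$.

For the last term, write $\hat q_0(y)=(1+d_y)q_0(y)$. Chernoff's bound gives $\Pr(d_y<-1/2)\le e^{-n/(10s)}\le s^{-2}$, so we may assume that every $d_y\ge-1/2$. The digamma function $\psi$ is increasing and satisfies $\log x-1/x\le\psi(x)\le\log x$. Also $\log(1+d)\ge d-d^2$ for $d\ge-1/2$. Hence
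$$E_{\Pi'}\log\frac{p_0(y)}{q_0(y)}=\psi(n\hat q_0(y)+\beta_y)-\psi(n+M)-\log q_0(y)\ge d_y-d_y^2-\frac{2.5s+M}{n}.$$

Since $E\,d_y^2\le1.25s/n$, we obtain $\ell_\pm\ge\bar d_\pm-O_p(s/n)$, where
$$\bar d_\pm=\hat q_0(S_\pm)/q_0(S_\pm)-1=O_p(n^{-1/2}).$$
Now $\sum_\pm q_0(S_\pm)\bar d_\pm=0$ and $\hat q_1(S_\pm)-q_0(S_\pm)=O_p(\varepsilon)$. So the last term of (8) is at least $-O_p(s+\sqrt n\,\varepsilon)=-o_p(n\varepsilon^2)$. As $1/0.24<5$, Step 1 follows.

*Step 2: the posterior probability of the following event tends to one in probability:*
$$J\le12\eta^2s,\qquad\Big|\sqrt{p_z(A)}-\sqrt{q_0(A)}\Big|\le7\varepsilon\ \text{ for all }A\subseteq S,\qquad p_z(S^c)\le49\varepsilon^2,\qquad z=0,1.\tag{9}$$

Here $S^c$ consists of all other rows, or all other columns. For large $n$, the Poisson tail bound gives
$$P'(J>12\eta^2s)\le\Big(\frac{eM\log n}{12\eta^2s}\Big)^{12\eta^2s}\le e^{-6n\varepsilon^2}.$$

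Next, let $B$ have mean $m$, and be either a binomial proportion from $n$ trials or a Beta variable whose parameters sum to $n'\ge n$. Then
$$\Pr\big(|\sqrt B-\sqrt m|>u\big)\le2e^{-nu^2}.\tag{10}$$
Indeed, Chernoff's bound for the tail beyond $x$ is $e^{-n\,\mathrm{kl}(x,m)}$ in the first case and $e^{-n'\mathrm{kl}(m,x)}$ in the second, where $\mathrm{kl}$ is the Bernoulli relative entropy. For the second, write $B=G_1/(G_1+G_2)$ with independent Gamma variables, and evaluate the moment generating function of $(1-x)G_1-xG_2$ at $(x-m)/\{x(1-x)\}$. Both relative entropies are at least $(\sqrt x-\sqrt m)^2$.

Apply (10) under $P'$ with $u=3\varepsilon$, to $\hat q_1(A)$ given $\pi$, and to $p_0(A)$. The mean of the latter is within $M/n=o(\varepsilon^2)$ of $\hat q_0(A)$. Counting $S^c$, there are $2^s+1=\exp\{o(n\varepsilon^2)\}$ sets $A$. By Step 1 and (6), these deviations and the event $J>12\eta^2s$ have vanishing posterior probability.

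Finally, apply (10) under $\pi^*$ with $u=\varepsilon$ to compare $\hat q_z(A)$ with $q_z(A)$. Since $|\sqrt{q_1(A)}-\sqrt{q_0(A)}|\le2.5\varepsilon$, the triangle inequality gives (9).

*Step 3: on the event (9), $|\mathrm{ITT}(\pi)|\le C\eta\varepsilon$.*

Discard the rows outside $S$. In each remaining row $v$, keep the first $1+J_v$ atoms and move the remainder to the first atom. Let $p_1'$ be the resulting measure on columns. On any set it differs from $p_1$ by at most $49\varepsilon^2+1/n$. Thus, for all $A\subseteq S$,
$$|p_0(A)-q_0(A)|+|p_1'(A)-q_0(A)|\le C\varepsilon\big(\sqrt{|A|/s}+\varepsilon\big).\tag{11}$$

Call a row or column $y\in S$ *inaccurate* if its mass, $p_0(y)$ or $p_1'(y)$, differs from $q_0(y)$ by more than $0.05/s$. Applying (11) separately to the sets of upward and downward deviations shows that at most $C\varepsilon^2s$ rows and columns are inaccurate.

Call a row $v\in S$ *regular* if it is accurate and $J_v=0$. Call a column in $S$ *regular* if it is accurate and contains no retained atom of an irregular row. The irregular rows have at most $2J+C\varepsilon^2s$ retained atoms. Hence at most $C\eta^2s$ columns in $S$ are irregular.

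The mass of a regular column is a sum of entire masses of regular rows. All of these masses lie in $[0.75/s,\,1.25/s]$, so the sum has exactly one term. The values of $q_0$ at the column and at that row differ by at most $0.1/s$. So both lie in $S_+$, or both lie in $S_-$.

The regular columns in $S_+$ are therefore matched with distinct rows in $S_+$ of exactly the same mass. Let $A_1$ and $A_0$ be the columns and rows of $S_+$ that are left over. Then $|A_1|=|A_0|\le C\eta^2s$, and so $q_0(A_1)=q_0(A_0)$. By (11),
$$|p_1'(S_+)-p_0(S_+)|=|p_1'(A_1)-p_0(A_0)|\le C\eta\varepsilon.$$
By (9), $\mathrm{ITT}(\pi)$ differs from $p_1'(S_+)-p_0(S_+)$ by at most $C\varepsilon^2\le C\eta\varepsilon$. This proves Step 3, and the theorem follows on choosing $\eta\le\kappa/C$. □

### A.4. Proving Theorem 4

Let half of the population be Never Takers, with $y_0$ uniform on the high levels. Let the other half be Compliers, with $y_0$ uniform on the low levels and $y_1$ uniform on all levels. Then $\Delta(\pi^*)=0$, and for every $y$,
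$$q_0(0,y)=1/k,\qquad q_1(1,y)=1/(2k).$$

Let $F$ be the set of Complier types with $y_0$ high. It contains at least one eighth of all types. The two probabilities subtracted in $\Delta$ are those of disjoint sets of types, neither of which meets $F$. Hence $\Delta(\pi)\ge\pi(F)$.

Weighting the prior by $\pi(\omega)$ adds one to the parameter of $\omega$. The resulting distribution is that of $(1-B)\pi+B\delta_\omega$, with $B\sim\mathrm{Beta}(1,M)$ independent of $\pi\sim\Pi$. Summing over $\omega\in F$ and using Bayes' formula gives
$$\int\pi(F)\,\Pi(d\pi\mid O)\ge\frac18\,E\Big[\frac{L_{(1-B)\pi+B\delta_\omega}}{L_\pi}\;\Big|\;O\Big].\tag{12}$$
On the right, $\pi$ is drawn from the posterior, $\omega$ is uniform on $F$, and $\pi,\omega,B$ are independent. With $v_z=o_z(\omega)$, the logarithm of the ratio is at least
$$n\sum_z\Big[\log(1-B)+\hat q_z(v_z)\log\{1+B/p_z(v_z)\}\Big].\tag{13}$$

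Work on the event of Lemma 2, and put $u=16C_1\zeta$. The distribution of $v_z$ is at most $2q_z$. By Markov's inequality, with probability at least $1/2$ over $\omega$, both $p_z(v_z)$ and $\hat q_z(v_z)$ are within $u\,q_z(v_z)$ of $q_z(v_z)$, for $z=0,1$. In that case
$$\hat q_z(v_z)\log\{1+B/p_z(v_z)\}\ge B-2uB-kB^2.$$
This is trivial if $u\ge1/2$. Otherwise it follows from $\log(1+x)\ge x-x^2/2$ and $q_z(v_z)\ge1/(2k)$.

Let $b=1/(n\zeta)$, which is at most $1/2$ for large $n$. If $B\le b$, then $\log(1-B)\ge-B-B^2$, and (13) is at least
$$-4nub-4nkb^2\ge-64C_1-4.$$
Finally, $\Pr(B\le b)=1-(1-b)^M\ge\min(1,Mb)/2$. Taking expectations in (12) gives the result. □

### A.5. Proving Theorem 2

The upper bounds follow from Lemma 2, since dichotomizing does not increase $\ell_1$ distances and $R_n\le4$. For the lower bounds, note that $\sum_z\|\bar p_z-\bar q_z\|$ is at least the error in either ITT or $\Delta$.

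(i) Suppose first that $1+M\le k/(\log n)^{3/2}$. Every such sequence satisfies (4) with $s=k$. Theorem 3 with $\kappa=1/2$ then gives $R_n\ge(\eta/4)\sqrt{k/n}$ for large $n$. This holds along every such sequence, so it holds uniformly.

Otherwise $M/(k+M)\ge\frac13(\log n)^{-3/2}$. The bound then follows from Theorem 4, because
$$\frac{M}{\sqrt{n(k+M)\log n}}=\frac{M}{k+M}\sqrt{\frac{k+M}{n\log n}}.$$

(ii) Let $s$ be the largest even integer not exceeding $\min\{k,\,n/(20\log n)\}$. For $n^a\le k\le n$ we have $\Lambda\asymp\log n$ and $\log(ek/s)=O(\log\log n)$, so (4) holds. Theorem 3 with $\kappa=1/2$ gives, for large $n$,
$$R_n(k,1)\ge\varepsilon/4\asymp\min\Big\{1,\sqrt{k\log n/n}\Big\}.$$

If $k=o(n/\log n)$, then $R_n(k,1)\to0$ by Lemma 2. If not, then $k\log n/n$ is bounded away from zero along a subsequence. By the last display, so is $R_n(k,1)$. □
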